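# A Stein Effect for Bounded Outcomes and Posterior Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the flat prior for a $d$-dimensional normal mean gives admissible predictions of bounded outcomes. Eaton (1992) proved that for $d\le2$ the posterior mean of every bounded function of the parameter is admissible under squared error, a property known as strong admissibility. His method gives no answer for $d\ge3$. We show that the property fails in every such dimension: there is a bounded real outcome whose posterior mean can be strictly improved at every parameter value. Binary outcomes have a different threshold. The posterior probability of every event is admissible under the Brier score if and only if $d\le4$. Both thresholds extend to the priors $(a+|\theta|^2)^{-b}$, with $d-2b$ in place of $d$. The proofs rest on a weighted form of the accounting identity that Elzayn and Goldin (2026) derived for algorithmic fairness.

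## 1 Introduction

Improper priors are a common default in applied work, and a single posterior is often used to answer many questions. It is therefore useful to know whether all of its answers are sound. Eaton (1992) made this precise by asking that the posterior mean of *every* bounded real function of the parameter be admissible. Priors with this property are called strongly admissible. He showed that recurrence of an associated Markov chain is sufficient, and deduced that the flat prior for a normal mean is strongly admissible in dimensions one and two.

In higher dimensions the chain is transient, which leaves the most basic example of the theory undecided. Stein's (1956) theorem does not decide it. That theorem concerns an unbounded vector, and its gain comes from pooling losses across coordinates, each of which is estimated admissibly on its own. We ask whether a Stein effect can occur for one bounded number, and whether it can occur for the probability of one event.

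Our approach comes from algorithmic fairness. Elzayn and Goldin (2026) decompose a covariance first along a calibrated score and then along the outcome. They find that miscalibration within groups and imbalance across groups add up to a budget set by the score's systematic errors. A posterior mean is a calibrated score, and a weighted version of their budget is the first-order gain from correcting it. Admissibility thus depends on whether a correction can keep its budget sufficiently positive at every parameter value.

For the flat prior and binary outcomes, we find:

- In dimensions $d\le4$, the posterior probability of every Borel event is admissible. The same holds for the posterior mean of any outcome with finitely many values.
- In dimensions $d\ge5$, there is an explicit union of spherical shells whose posterior probability is inadmissible.

For non-binary outcomes, we find:

- In every dimension $d\ge3$, some bounded continuous outcome has an inadmissible posterior mean. Hence the flat prior is strongly admissible exactly when $d\le2$.
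- The prior $(a+|\theta|^2)^{-b}$ is strongly admissible exactly when $b\ge d/2-1$.

### Related Work

Strong admissibility is surveyed by Eaton (2004); see also Hobert, Tan and Liu (2007). Closest to our work, Eaton, Hobert, Jones and Lai (2008) note that the chain for the flat prior is transient when $d\ge3$. They turn to radial priors such as $(a+|\theta|^2)^{-b}$ and prove strong admissibility when the tails are light enough. Shea and Jones (2014) generalize the chain. These papers give sufficient conditions, and we have not found the matching necessity for the normal model in the literature. For estimating the mean vector itself, Brown (1971) showed that transience of a diffusion implies inadmissibility; see Johnstone (2019). His result does not cover bounded scalar outcomes.

Hwang, Casella, Robert, Wells and Farrell (1992) study squared-error estimation of the indicator of a hypothesis in one-parameter families. A threshold at dimension five is known for estimating the loss of the usual estimator (Johnstone, 1988) and the coverage of the usual confidence ball (Lu and Berger, 1989; Brown and Hwang, 1990). In those problems the target moves with the data and the usual estimate is a constant. Our events are fixed and arbitrary.

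We also borrow three standard devices: a volume-growth cutoff argument in the style of Cheng and Yau (1975), the sinc kernel with a Gaussian multiplier (Schmeisser and Stenger, 2007), and the Poincaré–Miranda sign argument.

Section 2 sets up the problem, and Section 3 states the identity. Sections 4 and 5 treat binary and non-binary outcomes. Section 6 assembles the classification, and Section 7 discusses limitations. Proofs are in Appendix A.

## 2 Problem Setting and Definitions

### 2.1 Problem Setting

We observe $X\sim N(\theta,I_d)$ and write $\mathbb E_\theta$ for expectation given $\theta$. The standard normal densities on $\mathbb R^d$ and $\mathbb R$ are $\varphi_d$ and $\varphi$. The prior has a positive $C^1$ density $p$ with $\nabla\log p$ bounded. It need not be integrable, but its marginal $f=p*\varphi_d$ is finite.

An *outcome* is a bounded Borel function $Y=t(\theta)$. Its *score* is the posterior mean $Z=z(X)=\mathbb E[Y\mid X]$. Outcomes are real-valued, although Propositions 1 and 2 also hold for vectors, with products read as inner products.

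Our main examples are the *power priors*
$$p(\theta)=(a+|\theta|^2)^{-b},\qquad a>0,\quad b\in\mathbb R.$$
We call $D=d-2b$ the *effective dimension*. The flat prior has $b=0$ and $D=d$.

### 2.2 Admissibility and Budgets

The *risk* of $Z$ at $\theta$ is $\mathbb E_\theta|Y-Z|^2$. For binary $Y$ this is the expected Brier score. A score is *admissible* if no function of $X$ has risk at most as large everywhere and smaller somewhere. A prior is *strongly admissible* if every outcome has an admissible score.

The usual definition of strong admissibility disregards improvements confined to a null set. Our results hold under either convention.

Write a competing score as $Z+h(X)$, and call $h$ a *correction*. Its *budget* and its size at $\theta$ are
$$B_h(\theta)=\mathbb E_\theta[h(X)(Y-Z)],\qquad \|h\|_\theta=\big(\mathbb E_\theta|h(X)|^2\big)^{1/2}.$$
Expanding the square gives
$$\mathbb E_\theta|Y-Z-h|^2-\mathbb E_\theta|Y-Z|^2=\|h\|_\theta^2-2B_h(\theta).\tag{1}$$
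A correction therefore helps at $\theta$ exactly when its budget exceeds half its squared size.

## 3 The Weighted Accounting Identity

Let $G$ be a bounded function of $(\theta,X)$. It may be read as the probability of belonging to a group.

**Proposition 1.** *If $\int(\mathbb E_\theta G^2)^{1/2}\|h\|_\theta\,p\,d\theta<\infty$, then*
$$\underbrace{\int h(x)\operatorname{Cov}(Y,G\mid X=x)\,f\,dx}_{\delta_C}+\underbrace{\int\operatorname{Cov}_\theta\big(h(X)(Z-Y),G\big)\,p\,d\theta}_{\delta_B}=\int\mathbb E_\theta[G]\,B_h\,p\,d\theta.$$

Here $\delta_C$ measures miscalibration within the group and $\delta_B$ measures imbalance. With a proper prior, $h\equiv1$, and the outcome itself as the parameter, this is the identity in Proposition 2 of Elzayn and Goldin (2026). We use it in two ways.

First, a group that depends only on $X$ has $\delta_C=0$, so its whole budget is imbalance. Bounding that imbalance gives our admissibility results. The classical method of Blyth (1951) corresponds to the opposite choice, a group that depends only on $\theta$ and has $\delta_B=0$.

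Second, taking $G\equiv1$ shows that a localized correction has total budget zero. It can only transfer budget between parameter values. We prove inadmissibility by arranging infinitely many transfers, so that each region receives slightly more from outside than it passes inward.

For this purpose, let $p$ be a power prior and let $t$ be radial. Write $r=|\theta|$ and $s=|x|$, and define
$$m(r)=r^{d-1}p(r),\qquad K(r,s)=\int_{S^{d-1}}\varphi_d(se_1-r\omega)\,d\omega.$$
Given $|\theta|=r$, the density of $|X|$ is $s^{d-1}K(r,s)$. The score is $z=f_t/f$, where
$$f(s)=\int_0^\infty K(r,s)m(r)\,dr,\qquad f_t(s)=\int_0^\infty t(r)K(r,s)m(r)\,dr.$$
A correction concentrated at radius $s$ has budget proportional to $K(r,s)(t(r)-z(s))$. Its account balances:
$$\int_0^\infty K(r,s)\big(t(r)-z(s)\big)m(r)\,dr=0.\tag{2}$$

The functions $K$, $f$ and $f_t$ are entire in $s$. We show in Appendix A.2 that for some $R_0\ge2$, we have $|f(\zeta)|\ge p(\operatorname{Re}\zeta)/2$ whenever $\operatorname{Re}\zeta\ge R_0$ and $|\operatorname{Im}\zeta|\le1$. The next lemma allows corrections concentrated at such complex radii.

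**Lemma 1.** *Let $p$ be a power prior and $t$ a radial outcome. Let $\zeta_j\in\mathbb C$ satisfy $\alpha_j:=\operatorname{Re}\zeta_j\ge R_0$ and $|\operatorname{Im}\zeta_j|\le1$, with a bounded number of the $\alpha_j$ in any unit interval. Let $c_j\in\mathbb C$ satisfy $|c_j|\le C\alpha_j^\gamma/p(\alpha_j)$. Suppose that*
$$B^0(r):=\operatorname{Re}\sum_jc_jK(r,\zeta_j)\big(t(r)-z(\zeta_j)\big)\ge c(1+r)^{-\beta}\quad\text{for all }r\ge0,$$
*where $c>0$ and $\beta<2(D-1-\gamma)$. Then some score has strictly smaller risk than $Z$ at every $\theta$.*

## 4 Binary Outcomes

### 4.1 Sufficient Condition for Admissibility

For a slowly varying group, imbalance is governed by the gradient in $\theta$ of $\mathbb E_\theta[h(X)(y-Z)]$, evaluated at $y=t(\theta)$. A binary outcome involves only two such functions. The following interpolation inequality says that each of them can rarely have a gradient much larger than its value.

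**Lemma 2.** *Let $\partial$ be a coordinate derivative. Let $w>0$ be an integrable $C^1$ function with $|\partial w|\le C_0w$, and let $U$ be $C^2$ with bounded first and second derivatives. For every $\Lambda>0$,*
$$\int\big(|\partial U|-\Lambda|U|\big)_+\,w\le\frac3\Lambda\int\big(|\partial^2U|+C_0|\partial U|\big)\,w.$$

The lemma lets us absorb most of the imbalance into the budget itself.

**Proposition 2.** *Suppose that one of the following holds as $R\to\infty$:*

*(a) $\int_{|\theta|\le R}p=O(R^2)$;*

*(b) $\int_{|\theta|\le R}p=O(R^4)$, and $Y$ takes finitely many values.*

*Then any score whose risk is at most that of $Z$ for almost every $\theta$ equals $Z$ almost everywhere. In particular, $Z$ is admissible.*

Part (a) recovers the known sufficient condition for power priors. Part (b) is the new statement. It needs no symmetry of the prior and no regularity of the event. Applied to a vector of indicators, it covers the posterior probabilities of any finite partition.

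### 4.2 An Inadmissible Posterior Probability

The exponent four is sharp.

**Proposition 3.** *Let $p$ be a power prior with $D>4$, and fix $0<\varepsilon<(D-4)/6$. Put $r_n=R+n\ell$ for $n\ge0$, and let*
$$A=\big\{\theta:\ r_n\le|\theta|\le r_n+r_n^{-1-2\varepsilon}\text{ for some }n\big\}.$$
*If $\ell$ is large enough, and then $R$ is large enough, some $[0,1]$-valued score has strictly smaller Brier risk than $P(\theta\in A\mid X)$ at every $\theta$.*

The construction places corrections at complex zeros of the posterior probability. Such a correction has zero budget outside $A$, so by (2) it only transfers budget among the shells. We solve for transfers that leave a surplus on every shell, and then pass a small part of that surplus to the complement of $A$.

## 5 Non-Binary Outcomes

Under the flat prior in dimensions three and four, Proposition 2 rules out every example with finitely many values. A continuous outcome behaves differently.

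**Proposition 4.** *Let $p$ be a power prior with $D>2$. There is a bounded continuous radial outcome for which some score has strictly smaller risk than $Z$ at every $\theta$.*

The difficulty is boundedness. A positive correction moves budget toward higher values of the outcome, so a steady inward transfer seems to require an outcome that decreases without limit. We avoid this by using clusters of three point corrections with signs $+,-,+$. When the weights are tuned correctly, the outcome can rise across a cluster at no cost to the budget. It then falls between clusters and carries the transfer.

## 6 Application to Default Priors

A power prior gives the ball of radius $R$ mass of order $R^D$ when $D>0$, and mass $O(\log R)$ otherwise. Propositions 2–4 therefore give a complete classification of this family.

**Proposition 5.** *Let $p(\theta)=(a+|\theta|^2)^{-b}$ and $D=d-2b$. The prior is strongly admissible if and only if $D\le2$. The posterior probability of every Borel event is admissible if and only if $D\le4$.*

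For the flat prior, this reads as follows.

| Dimension | All posterior probabilities admissible | Strongly admissible |
|---|---|---|
| $d=1,2$ | Yes (Eaton, 1992) | Yes (Eaton, 1992) |
| $d=3,4$ | Yes | No |
| $d\ge5$ | No | No |

In dimensions three and four, no single posterior probability can be improved, and neither can any finite linear combination of them. Some uniform limit of such combinations can nevertheless be improved everywhere.

## 7 Limitations

First, our examples are built to locate the thresholds. The improvements may be numerically tiny, and we do not characterize which outcomes admit one. Second, the outcome in Proposition 4 comes from a fixed-point theorem and has no closed form. Third, the inadmissibility results cover power priors only, and Proposition 2 uses a bounded logarithmic gradient. Finally, we consider only Gaussian observations with known covariance and squared-error loss.

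## Appendix A: Proofs

The positive constants $c$, $C$ and $M$ may change from line to line.

### A.1 The Identity and Admissibility

**Proof of Proposition 1.** We evaluate the absolutely convergent integral $\int\mathbb E_\theta[G\,h(X)(Y-Z)]\,p\,d\theta$ in two ways. Conditioning on $X$ gives $\delta_C$, because $\mathbb E[Y-Z\mid X]=0$. Conditioning on $\theta$ gives $\int\mathbb E_\theta[G]B_h\,p\,d\theta-\delta_B$. ∎

**Proof of Lemma 2.** For $\eta>0$, put
$$u=\Lambda U,\qquad v=\partial U,\qquad \varrho=(u^2+v^2+\eta)^{1/2},\qquad \Psi=uv/\varrho.$$
Then $|\Psi|\le|v|$, and
$$\partial\Psi=\Lambda\frac{v^2(v^2+\eta)}{\varrho^3}+\frac{u(u^2+\eta)}{\varrho^3}\,\partial^2U.$$
The coefficient of $\partial^2U$ has modulus at most one. Both $\Psi w$ and $\partial(\Psi w)$ are integrable, so $\int\partial(\Psi w)=0$. Hence
$$\Lambda\int\frac{v^2(v^2+\eta)}{\varrho^3}\,w\le\int\big(|\partial^2U|+C_0|\partial U|\big)w.$$
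Where $|v|>|u|$, the fraction on the left has a limit of at least $2^{-3/2}|v|$ as $\eta\downarrow0$. Fatou's lemma finishes the proof. ∎

**Proof of Proposition 2.** Suppose $Z+h$ has risk at most that of $Z$ almost everywhere. By the triangle inequality, $\|h\|_\theta\le C$ almost everywhere, and Fatou's lemma extends this bound to all $\theta$. By (1),
$$\|h\|_\theta^2\le2B_h(\theta)\quad\text{almost everywhere.}\tag{3}$$

For $y$ in the range of $t$, let $U_y(\theta)=\mathbb E_\theta[h(X)(y-Z)]$. This function is smooth on all of $\mathbb R^d$. Differentiating the Gaussian density and applying Cauchy–Schwarz bounds its first and second derivatives by $C\|h\|_\theta$. Note that $B_h(\theta)=U_{t(\theta)}(\theta)$.

For $L\ge1$, let $g(x)=\exp\big(-\sqrt{1+|x|^2/L^2}\big)$. Then
$$|\nabla g|\le g/L,\qquad\|\nabla^2g\|\le2g/L^2,\qquad e^{-|\xi|}\le g(\theta+\xi)/g(\theta)\le e^{|\xi|}.$$
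It follows that $\mathbb E_\theta g(X)\ge c\,g(\theta)$, that $\mathbb E_\theta g(X)^2\le Cg(\theta)^2$, and that
$$|g(\theta+\xi)-g(\theta)-\xi\cdot\nabla g(\theta)|\le L^{-2}|\xi|^2e^{|\xi|}g(\theta).$$
Also, $\operatorname{Cov}_\theta\big(X,h(X)(y-Z)\big)=\nabla U_y(\theta)$.

Apply Proposition 1 with $G=g(X)$, for which $\delta_C=0$. The estimates above give, with $C_1$ independent of $L$,
$$\int B_h\,gp\le\frac{C_1}L\int\big|(\nabla U_{t(\theta)})(\theta)\big|\,gp+\frac{C_1}{L^2}\int\|h\|_\theta\,gp.\tag{4}$$

In case (a), bound the gradient by $C\|h\|_\theta$. In case (b), use $|U_{t(\theta)}(\theta)|=B_h(\theta)$, which holds almost everywhere by (3), to write
$$\big|(\nabla U_{t(\theta)})(\theta)\big|\le d\Lambda B_h(\theta)+\sum_y\sum_{i=1}^d\big(|\partial_iU_y|-\Lambda|U_y|\big)_+(\theta).$$
The sum is finite. Lemma 2 with $w=gp$ bounds its integral against $gp$ by $C\Lambda^{-1}\int\|h\|_\theta\,gp$. Choose $\Lambda=L/(2dC_1)$, and move the term containing $B_h$ to the left of (4).

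Set $q=1$ in case (a) and $q=2$ in case (b). Together with (3), we have shown that
$$\int\|h\|_\theta^2\,gp\le CL^{-q}\int\|h\|_\theta\,gp.\tag{5}$$
The growth assumption gives $\int gp\le CL^{2q}$. By Cauchy–Schwarz, the left side of (5) is therefore bounded in $L$. Since $g\uparrow e^{-1}$ as $L\to\infty$, we get $\int\|h\|_\theta^2\,p<\infty$.

For any $R$, the right side of (5) is at most
$$CL^{-q}\int_{|\theta|\le R}\|h\|_\theta\,p+C\Big(\int_{|\theta|>R}\|h\|_\theta^2\,p\Big)^{1/2}.$$
Let $L\to\infty$ and then $R\to\infty$. This gives $\int\|h\|_\theta^2\,p=0$, so $h=0$ almost everywhere. ∎

### A.2 Point Corrections

From now on $p$ is a power prior. We first record four facts.

**(F1)** The function $K(r,\cdot)$ is even and entire. By its definition,
$$|K(r,x+iy)|\le e^{y^2/2}K(r,x)\le Ce^{y^2/2}e^{-(r-|x|)^2/2}.$$
Hence $f$ and $f_t$ are even and entire, with modulus at most $Ce^{y^2/2}f(x)$ at $x+iy$.

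**(F2)** We have $p(\theta+\xi)/p(\theta)\le C(1+|\xi|)^{2|b|}$, and this ratio tends to one as $|\theta|\to\infty$. Also,
$$f(x+iy)=\int p(xe_1+\xi)\,\varphi_d(\xi-iye_1)\,d\xi.$$
Thus $f\le Cp$ on the real axis. By dominated convergence, $f(x+iy)/p(x)\to1$ as $x\to\infty$, uniformly for $|y|\le1$. This provides $R_0$.

**(F3)** For $r>0$ and $\operatorname{Re}s>0$,
$$K(r,s)=(rs)^{-(d-1)/2}\varphi(r-s)\chi(rs),\qquad\chi(\omega)=\sqrt{2\pi\omega}\,e^{-\omega}I_{d/2-1}(\omega).$$
The standard asymptotics of the modified Bessel function give $\chi(\omega)\to1$ as $|\omega|\to\infty$ in $|\arg\omega|\le\pi/3$ (Watson, 1944, §7.23). Cauchy's estimate then gives $\omega\chi'(\omega)\to0$ in $|\arg\omega|\le\pi/4$. Near zero, $\chi$ is $\omega^{(d-1)/2}$ times a nonvanishing analytic function. So on $(0,\infty)$, $\chi$ is positive and bounded, and $\omega\chi'/\chi$ is bounded. For $r\ge2$, $\alpha=\operatorname{Re}\zeta\ge2$ and $|\operatorname{Im}\zeta|\le1$, we also obtain
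$$|K(r,\zeta)|+|\partial_rK(r,\zeta)|\le C(r\alpha)^{-(d-1)/2}e^{-(r-\alpha)^2/4}.$$

**(F4)** If at most $N$ of the numbers $\alpha_j\ge1$ lie in any unit interval, then for every real $q$,
$$\sum_j\alpha_j^qe^{-(r-\alpha_j)^2/4}\le C_{q,N}(1+r)^q.$$
This follows from $(1+\alpha)^q\le(1+r)^q(1+|r-\alpha|)^{|q|}$.

**Proof of Lemma 1.** For fixed $r$, the function
$$F_r(s)=s^{2d}K(r,s)\big(t(r)f(s)-f_t(s)\big)$$
is even and entire. By (F1) and (F2),
$$|F_r(x+iy)|\le Ce^{2y^2}(1+|x|)^Me^{-(r-|x|)^2/2}.$$
For a constant $\kappa\ge1$ to be chosen, put
$$\kappa_j=\kappa+(\log\alpha_j)^{2/3},\qquad\mu_j(s)=e^{-(s-\zeta_j)^2}\,\frac{\sin\kappa_j(s-\zeta_j)}{\pi(s-\zeta_j)}.$$

We first show that integration against $\mu_j$ approximates evaluation at $\zeta_j$. Let $Q(s)=e^{-(s-\zeta_j)^2}F_r(s)$. The bound on $F_r$ gives
$$\int|Q(x+iy)|\,dx\le Ce^{4y^2}\alpha_j^Me^{-(r-\alpha_j)^2/4}.$$
Shifting the contour in $\widehat Q(\xi)=\int Q(s)e^{-i\xi s}ds$ to $y=-\xi/8$ yields
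$$|\widehat Q(\xi)|\le Ce^{-\xi^2/16}\alpha_j^Me^{-(r-\alpha_j)^2/4}.$$
Fourier inversion therefore extends to complex arguments, and
$$F_r(\zeta_j)=\frac1{2\pi}\int_{\mathbb R}\widehat Q(\xi)e^{i\xi\zeta_j}d\xi,\qquad\int_{\mathbb R}\mu_jF_r=\frac1{2\pi}\int_{-\kappa_j}^{\kappa_j}\widehat Q(\xi)e^{i\xi\zeta_j}d\xi.$$
Subtracting,
$$\Big|\int_{\mathbb R}\mu_jF_r-F_r(\zeta_j)\Big|\le Ce^{-\kappa_j^2/20}\alpha_j^Me^{-(r-\alpha_j)^2/4}.\tag{6}$$

Now define a real radial correction by
$$h(s)=s^{d+1}f(s)\operatorname{Re}\sum_j\frac{c_j}{\zeta_j^{2d}f(\zeta_j)}\big(\mu_j(s)+\mu_j(-s)\big),\qquad s\ge0.$$
For real $s$ and any $\eta>0$,
$$|\mu_j(s)|\le C\kappa_je^{\kappa_j}e^{-(s-\alpha_j)^2}\le C_{\kappa,\eta}\,\alpha_j^\eta e^{-(s-\alpha_j)^2}.$$
By (F2) and (F4), the series converges absolutely and $|h(s)|\le C_{\kappa,\eta}(1+s)^{\gamma+\eta+1-D}$. Choose $\eta$ with $\beta\le2(D-1-\gamma-\eta)$. Then
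$$\|h\|_\theta^2\le C_\kappa(1+r)^{-\beta}.$$

Integrating term by term, and using that $F_r$ is even,
$$B_h(\theta)=\operatorname{Re}\sum_j\frac{c_j}{\zeta_j^{2d}f(\zeta_j)}\int_{\mathbb R}\mu_jF_r.$$
Replacing each integral by $F_r(\zeta_j)$ gives $B^0(r)$. Moreover,
$$e^{-\kappa_j^2/20}\le e^{-\kappa^2/20}e^{-(\log\alpha_j)^{4/3}/20},$$
and the last factor decays faster than every power of $\alpha_j$. So (6) and (F4) give
$$|B_h(\theta)-B^0(r)|\le Ce^{-\kappa^2/20}(1+r)^{-\beta},$$
with $C$ independent of $\kappa$. Fix $\kappa$ so that $B_h\ge\frac c2(1+r)^{-\beta}$. By (1), a small positive multiple of $h$ strictly lowers the risk at every $\theta$. ∎

In both constructions below, $r_n=R+n\ell$ with $R\ge\ell^2\ge R_0$, and
$$w(r)=r^{(d-1)/2}p(r).$$
The symbol $o(1)$ refers to $\ell\to\infty$. It is uniform in $R$, in $n$, and in the parameters being solved for.

### A.3 The Binary Example

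**Proof of Proposition 3.** Put $\rho_n=r_n^{-1-2\varepsilon}$ and $I_n=[r_n,r_n+\rho_n]$. For $t=\mathbf 1_A$ we have $f_t=\sum_nP_n$, where
$$P_n(s)=\int_{I_n}K(r,s)m(r)\,dr=s^{-(d-1)/2}\int_{I_n}w(r)\varphi(r-s)\chi(rs)\,dr.$$

*(i) Zeros of the score.* Write $s=r_n+\ell/2+v/\ell$, with $v$ complex and $|v|\le5$. Put
$$N_n(s)=s^{-(d-1)/2}\rho_nw(r_n)\varphi(\ell/2).$$
Since $\rho_n\le\ell^{-2}$ and $r_{n+1}/r_n=1+o(1)$, (F3) gives, uniformly in $v$,
$$P_n/N_n=e^{-v/2}+o(1),\qquad P_{n+1}/N_n=e^{v/2}+o(1).$$
For $j\ne0,1$ with $n+j\ge0$, both $r_{n+j}/r_n$ and its reciprocal are at most $1+|j|$. Hence
$$|P_{n+j}/N_n|\le\eta_j:=C(1+|j|)^M\exp\Big(\frac{\ell^2}8-\frac{(|j-\frac12|\ell-1)^2}2\Big),$$
and $\sum_{j\ne0,1}(1+|j|)\eta_j=o(1)$.

Thus $f_t/N_n=2\cosh(v/2)+o(1)$. For large $\ell$, Rouché's theorem gives a zero $\zeta_n$ of $f_t$ with $|v-i\pi|<1$. At this point,
$$z(\zeta_n)=0,\qquad|P_n(\zeta_n)|\ge|N_n(\zeta_n)|/2.$$

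*(ii) Transfers among the shells.* For $k,n\ge0$, define
$$T_{kn}=\operatorname{Re}\sum_{j\le k}\frac{P_j(\zeta_n)}{P_n(\zeta_n)}.$$
For $k\le n$, step (i) gives
$$|T_{kn}-\mathbf 1\{k=n\}|\le2\sum_{j\le\min(k-n,-1)}\eta_j.$$
For $k>n$, use $\sum_jP_j(\zeta_n)=0$, which is (2) at $\zeta_n$. It gives $|T_{kn}|\le2\sum_{j>k-n}\eta_j$. Summing over $n$,
$$\sup_k\sum_n|T_{kn}-\mathbf 1\{k=n\}|\le2\sum_{j\ne0,1}(1+|j|)\eta_j.$$
Fix $\ell$ so that this is at most $1/2$. Then $T$ is invertible on bounded real sequences, and its inverse has norm at most two. From here on, constants may depend on $\ell$. They do not depend on $R$ until $R$ is fixed.

Let $J_k=\sum_{j\le k}r_j^{-1-\varepsilon}$, which is at most one for large $R$. Solve $Tu=J$, and set
$$c_n=\frac{u_n}{P_n(\zeta_n)},\qquad H(r)=\operatorname{Re}\sum_nc_nK(r,\zeta_n).$$
Then $|c_n|\le C/(\rho_np(r_n))$. Taking successive differences in $Tu=J$ gives
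$$\int_{I_k}H(r)m(r)\,dr=r_k^{-1-\varepsilon}.$$
So the $m$-weighted average of $H$ on $I_k$ is at least $c\,r_k^\varepsilon/m(r_k)$. By (F3) and (F4), $|H'|\le C/(\rho_km(r_k))$ on $I_k$. Since $I_k$ has length $\rho_k$,
$$H(r)\ge\frac{c\,r_k^\varepsilon-C}{m(r_k)}\quad\text{for }r\in I_k.\tag{7}$$

*(iii) The complement.* Add the real points $r_n$ with coefficients $-1/p(r_n)$. The resulting budget is
$$B^0(r)=t(r)H(r)-\sum_n\frac{K(r,r_n)}{p(r_n)}\big(t(r)-z(r_n)\big).$$
On $I_k$, the sum is at most $C/m(r_k)$ by (F3) and (F4). By (7), we can fix $R$ so large that $B^0\ge1/m(r_k)$ on every $I_k$.

Outside the shells, $B^0(r)=\sum_nK(r,r_n)z(r_n)/p(r_n)$, a sum of positive terms. Moreover, $z(r_n)\ge P_n(r_n)/f(r_n)\ge c\rho_n$. For $r\ge R$, a term with $|r-r_n|\le\ell$ contributes at least $c\rho_n/m(r_n)$. For $r\le R$, the term $n=0$ is bounded below by a positive constant.

Thus $B^0(r)\ge c(1+r)^{-D-2\varepsilon}$ everywhere. Lemma 1 applies with $\beta=D+2\varepsilon$ and $\gamma=1+2\varepsilon$, because $6\varepsilon<D-4$. Truncating the improved score to $[0,1]$ cannot increase its risk. ∎

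### A.4 The Non-Binary Example

**Proof of Proposition 4.** Fix $0<\varepsilon<D-2$, and take $R=\ell^2$ with $\ell\ge4$. Constants in steps (i)–(v) do not depend on $\ell$.

*(i) A single cluster.* For $0\le\lambda<1$, define
$$S(\lambda)=\int_{\mathbb R}\frac{\sinh u}{\cosh u-\lambda}\,\varphi(u-1)\,du=\int_0^\infty\frac{\sinh u\tanh u}{\cosh u-\lambda}\big(\varphi(u-1)+\varphi(u+1)\big)du.$$
The last fraction equals $\tanh^2u$ at $\lambda=0$, and it increases to $1+1/\cosh u$ as $\lambda\uparrow1$. We can therefore fix $\bar\lambda<1$ with $S(0)<1<S(\bar\lambda)$.

*(ii) A family of outcomes.* Put
$$\Sigma_n=\sum_{j=0}^n(j+1)^{-1-\varepsilon},\qquad\Gamma_0=\tfrac12\varphi(\ell/2)e^{\ell/2},\qquad\Gamma=2\pi\Gamma_0/\ell.$$
Cluster $n$ has three parameters,
$$A_n\in[\tfrac12,\ \Sigma_\infty+1],\qquad\lambda_n\in[0,\bar\lambda],\qquad\nu_n\in[-1,1].$$
It consists of the points $r_n+k$ for $k=-1,0,1$. To these points, in that order, we assign weights and intended scores
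$$(b_{n,k})=\big(\tfrac12,\ -\lambda_n,\ \tfrac12\big),\qquad(y_{n,k})=\big(0,\ A_n+\nu_n,\ 2A_n\big).$$
Define
$$c_{n,k}=\frac{b_{n,k}\,e^{k^2/2}}{p(r_n)}\Big(\frac{r_n+k}{r_n}\Big)^{(d-1)/2},$$
$$H_n(r)=\sum_kc_{n,k}K(r,r_n+k),\qquad M_n(r)=\sum_kc_{n,k}\,y_{n,k}K(r,r_n+k).$$

Write $u=r-r_n$. By (F3),
$$m(r)c_{n,k}K(r,r_n+k)=\frac{w(r)}{w(r_n)}\,\varphi(u)\,b_{n,k}e^{ku}\,\chi\big(r(r_n+k)\big).$$
Since $\omega\chi'/\chi$ is bounded, $\chi(r(r_n+k))/\chi(rr_n)=1+o(1)$ uniformly in $r>0$. Also, $\cosh u-\lambda_n\ge(1-\bar\lambda)\cosh u$. So, uniformly in $r>0$,
$$W_n:=mH_n=\frac{w(r)}{w(r_n)}\chi(rr_n)\,\varphi(u)(\cosh u-\lambda_n)\,(1+o(1)).\tag{8}$$
For large $\ell$, this gives $H_n\ge cK(r,r_n)/p(r_n)>0$. By continuity, the same holds at $r=0$.

The ratio $w(r)/w(r_n)$ is bounded for $|u|\le r_n/2$, and is at most $C|u|^M$ otherwise. Since $r_n/2\ge2\ell$,
$$W_n\le C\big(1+(|u|-\ell)_+\big)^M\varphi(u)e^{|u|}\le Ce^{-u^2/3}.\tag{9}$$
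By (8) and (9), $\int W_n\,dr=e^{1/2}-\lambda_n+o(1)$.

Now define
$$e_n=\frac{\Gamma\,(n+1)^{-1-\varepsilon}}{\int W_n\,dr},\qquad t_n=\frac{M_n}{H_n}+e_n,\qquad t=\frac{\sum_nH_nt_n}{\sum_nH_n}.$$
We have $e_n=o(1)$. The computation leading to (8) also gives, uniformly in $r$,
$$t_n(r)=A_n+\frac{A_n\sinh u-\lambda_n\nu_n}{\cosh u-\lambda_n}+o(1).\tag{10}$$
Hence the $t_n$ and $t$ are uniformly bounded. The series converge locally uniformly by (F1), so $t$ is continuous.

Let $z$ be the score of $t$, and put $\Delta_{n,k}=z(r_n+k)-y_{n,k}$. We will choose the parameters so that every $\Delta_{n,k}$ vanishes.

*(iii) Two local equations.* By (F2) and (F3), the posterior density of $u$ given $|X|=r_n+k$ converges to $\varphi(u-k)$ uniformly on bounded sets. Both are probability densities, so the convergence also holds in $L^1$. For bounded $u$, (8) and (9) give $t=t_n+o(1)$. Integrating (10), we obtain
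$$\Delta_{n,1}-\Delta_{n,-1}=2A_n\big(S(\lambda_n)-1\big)+o(1),\tag{11}$$
$$-\Delta_{n,0}=\nu_n\Big(1+\int\frac{\lambda_n\varphi(u)}{\cosh u-\lambda_n}\,du\Big)+o(1).\tag{12}$$

*(iv) The account of each cluster.* Let $W=\sum_nW_n$, and define the transfers
$$F_{jn}=\int\frac{W_jW_n}W(t_j-t_n)\,dr=-F_{nj},\qquad J_N=\sum_{j\le N<n}F_{jn}.$$
By (2) and the definition of $t$,
$$\sum_kc_{n,k}f(r_n+k)\Delta_{n,k}=\int(H_nt-M_n)\,m\,dr=\sum_jF_{jn}+\Gamma(n+1)^{-1-\varepsilon}.$$
When we sum over $n\le N$, the internal transfers cancel:
$$\sum_{n\le N}\sum_kc_{n,k}f(r_n+k)\Delta_{n,k}=\Gamma\Sigma_N-J_N.\tag{13}$$

We next estimate $J_N$. Since $W_jW_n/W\le\min(W_j,W_n)$, (9) gives $|F_{jn}|\le Ce^{-(n-j)^2\ell^2/12}$. The pairs with $n-j\ge2$ therefore contribute $O(e^{-\ell^2/3})=o(\Gamma)$.

For the remaining pair, substitute $r=r_N+\ell/2+v/\ell$. By (8)–(10), uniformly for bounded $v$,
$$\frac{W_N}{\Gamma_0}\to e^{-v/2},\qquad\frac{W_{N+1}}{\Gamma_0}\to e^{v/2},\qquad\frac W{\Gamma_0}\to2\cosh\frac v2,\qquad t_N-t_{N+1}=2A_N+o(1).$$
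Apply the first bound in (9) to $W_N$ for $v\ge0$ and to $W_{N+1}$ for $v\le0$. This gives the integrable majorant
$$\min(W_N,W_{N+1})/\Gamma_0\le C(1+|v|)^Me^{-|v|/4}.$$
Since $\int dv/(2\cosh(v/2))=\pi$, we get $F_{N,N+1}=(\Gamma_0/\ell)(2\pi A_N+o(1))$. Therefore
$$J_N/\Gamma-\Sigma_N=A_N-\Sigma_N+o(1).\tag{14}$$

*(v) Solving the equations.* Pair the left side of (11) with $\lambda_n$, that of (12) with $\nu_n$, and that of (14) with $A_N$. Call the resulting family of functions $\Phi$. For large $\ell$, each component of $\Phi$ is negative when its own parameter is at the lower end of its interval, and positive at the upper end. This holds whatever the values of the other parameters. Fix such an $\ell$.

The parameter set is a product of compact intervals, so it is compact and convex in the product topology. Each component of $\Phi$ is continuous in that topology, by (9), the uniform bound on the $t_n$, and dominated convergence.

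Let $\Pi$ denote coordinatewise projection onto the parameter set. By the Schauder–Tychonoff theorem, the map $x\mapsto\Pi(x-\Phi(x))$ has a fixed point. The sign conditions prevent any coordinate of this point from being an endpoint. Hence $\Phi=0$ there.

At this point $J_N=\Gamma\Sigma_N$ for every $N$. Taking differences in (13) gives
$$\sum_kc_{n,k}f(r_n+k)\Delta_{n,k}=0\quad\text{for every }n.$$
We also have $\Delta_{n,0}=0$, $\Delta_{n,1}=\Delta_{n,-1}$ and $c_{n,\pm1}>0$. So every $\Delta_{n,k}$ is zero.

*(vi) The budget.* Since $z(r_n+k)=y_{n,k}$, the points $r_n+k$ with coefficients $c_{n,k}$ have budget
$$B^0=\sum_n(H_nt-M_n)=\sum_ne_nH_n.$$
This function is positive and continuous on $[0,\infty)$. For $r\ge R$, keep one term with $|r-r_n|\le\ell$. By (8), that term is at least $c(n+1)^{-1-\varepsilon}/m(r)$. Thus $B^0(r)\ge c(1+r)^{-D-\varepsilon}$ everywhere.

Lemma 1 applies with $\gamma=0$ and $\beta=D+\varepsilon$, because $\varepsilon<D-2$. ∎
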